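# Aggregating Uncertain Preferences by Rounding Down

Claude

*Autonomous unpublished manuscript*

**Abstract**

Procaccia and Shah (2016) showed that a near-optimal social ranking can be computed by asking a sample of uncertain voters how likely they are to prefer one alternative to another. Their theorem offers two methods with separate proofs: one runs in polynomial time, and the other asks far fewer questions. We derive both from a one-line identity. If the pairwise probabilities are slightly underestimated, then additive error becomes multiplicative error, up to a harmless shift of the objective. The same proof shows that a single method achieves both guarantees. We also give short proofs of their theorems on the Mallows model and on ignoring uncertainty.

## 1 Introduction

A voter who has had little time to study the alternatives may be unable to rank them with confidence. Procaccia and Shah (2016) model her vote as a distribution over rankings, and seek the ranking with the least expected total Kendall tau distance from the voters.

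Their main algorithmic result (their Theorem 2) says that a sample of the electorate is enough. With $m$ alternatives, a $(1+\epsilon)$-approximation can be found with probability at least $1-\delta$ by estimating a weighted tournament and solving the feedback arc set problem (FAST) on it, in either of two ways:

1. Query $O(m^4\log(m/\delta)/\epsilon^2)$ random voters per pair of alternatives, and run a polynomial-time approximation scheme (PTAS).
2. Query $O(\log(m/\delta)/\epsilon^2)$ random voters per pair, and run an exact solver (for $\epsilon<1/3$).

The first guarantee rests on a property of the PTAS, quoted without proof: it tolerates errors of order $\epsilon/m^2$ in the normalized weights. The second rests on a perturbation lemma for exact minimizers. Its proof partitions the pairs according to whether the true and estimated minimizers agree, derives an additive bound, and converts that bound into a multiplicative one by a second estimate.

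Our aim is to *prove both guarantees at once, by an argument that looks at a single pair of alternatives and treats the solver as a black box.*

**Our approach.** Adding the same amount to both edges between two alternatives changes the cost of every ranking equally. We choose this amount so that the error left on each edge is proportional to the edge's true weight. An exact solver is unaffected by the shift. An approximate solver keeps its guarantee if the shift is nonnegative, and we ensure this by rounding the estimates down.

**Our results.** Theorem 2 shows that $O(\log(m/\delta)/\epsilon^2)$ voters per pair suffice with either solver. This contains both original guarantees and improves the first by a factor of $m^4$. The analysis consists of one identity (Lemma 1) and Hoeffding's inequality. The PTAS enters only as the subroutine named in the statement.

We also reprove the other theorems of Procaccia and Shah, keeping their numbering. For the Mallows model (Theorem 3), one transposition replaces a four-case calculation over pairs of pairs. For the cost of ignoring uncertainty (Theorem 4), one chain of inequalities replaces a case distinction. Neither result is needed for Theorem 2.

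**Additional related work.** The closest later result is due to Carmel and Krauthgamer (2025, Corollary D.1). For deterministic votes, they show that near-optimal rankings for a sample of $O(\log m/\epsilon^2)$ complete votes are near-optimal for the whole profile, with probability at least $4/5$. In that setting, therefore, a logarithmic sample was already known to be compatible with a PTAS. Their result comes from a general theory of stable coresets. Ours is direct, uses pairwise queries to uncertain voters, and holds at every confidence level. George and Dimitrakakis (2024) apply the Kemeny rule to *upper* confidence bounds on the weights and obtain additive guarantees.

Two of our ingredients are familiar. Shifting both edges of a pair is a standard operation, which Procaccia and Shah use to define their alternative objective. Approximating an objective up to a nonnegative constant, so that approximate solutions carry over, is a known device in clustering (Feldman, Schmidt, and Sohler 2013; Cohen et al. 2015). What we add is the identity showing that underestimated weights always give such an approximation.

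## 2 Model

There are $n$ voters and a set $A$ of $m\ge2$ alternatives. We write $a\succ_\sigma b$ if ranking $\sigma$ places $a$ above $b$, and $\mathrm{rank}(a,\sigma)$ for the position of $a$, with $1$ at the top. The *Kendall tau distance* $d_{KT}$ is the number of pairs that two rankings order differently. A *Kemeny ranking* of a list of rankings minimizes the total distance to them.

Voter $i$ has a distribution $D_i$ over rankings. A *query* to her about the pair $\{a,b\}$ returns $\Pr_{D_i}[a\succ b]$. The objective is
$$h(\sigma)=\sum_{i=1}^n\mathbb E_{\sigma_i\sim D_i}\,d_{KT}(\sigma,\sigma_i).$$
Its minimizers are called *optimal*, and $\sigma_{\rm OPT}$ denotes one of them.

A *tournament* $x$ assigns a weight $x_{ab}\ge0$ to each ordered pair of distinct alternatives. The *feedback* of a ranking is
$$F_x(\sigma)=\sum_{a,b:\;b\succ_\sigma a}x_{ab},$$
so every ranking pays for exactly one edge of each pair. FAST is the problem of minimizing $F_x$.

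We use two published results.

* **Concentration** (Hoeffding 1963). The average of $k$ independent $[0,1]$-valued random variables differs from its mean by more than $s$ with probability at most $2\exp(-2ks^2)$.
* **The PTAS** (Kenyon-Mathieu and Schudy 2007, weighted and derandomized version). For each fixed $\eta>0$ there is a polynomial-time algorithm that, given rational weights with $1/2\le x_{ab}+x_{ba}\le1$ for all pairs, returns a ranking $\tau$ with $F_x(\tau)\le(1+\eta)\min_\sigma F_x(\sigma)$.

## 3 Computation and Elicitation

Let $w_{ab}=\frac1n\sum_i\Pr_{D_i}[a\succ b]$, so that $w_{ab}+w_{ba}=1$. We start from the same observation as Procaccia and Shah.

**Theorem 1.** *We have $h=n\cdot F_w$. In particular, the optimal rankings are the minimum feedback rankings of $w$.*

*Proof.* Take expectations in $d_{KT}(\sigma,\sigma_i)=\sum_{b\succ_\sigma a}\mathbb I[a\succ_{\sigma_i}b]$, where $\mathbb I$ is the indicator function, and sum over $i$. ∎

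### 3.1 Efficient Approximations

**Lemma 1.** *Suppose that $w_{ab}-\eta\le u_{ab}\le w_{ab}$ for all $a\ne b$. Then there is a constant $C\ge0$ such that every ranking $\sigma$ satisfies*
$$(1-\eta)F_w(\sigma)\le F_u(\sigma)+C\le(1+\eta)F_w(\sigma).\tag{1}$$

*Proof.* Let $e_{ab}=w_{ab}-u_{ab}\in[0,\eta]$ and $t_{ab}=w_{ab}e_{ba}+w_{ba}e_{ab}$. Then $t_{ab}=t_{ba}\ge0$. Substituting $w_{ba}=1-w_{ab}$ gives
$$u_{ab}+t_{ab}=w_{ab}\,(1+e_{ba}-e_{ab}).\tag{2}$$
The last factor lies in $[1-\eta,1+\eta]$. Summing (2) over the edges that $\sigma$ pays for gives (1), with $C$ the sum of $t_{ab}$ over all unordered pairs. ∎

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$. By querying $O(\log(m/\delta)/\epsilon^2)$ random voters per pair, and running either a PTAS or an exact solver for FAST on the estimated tournament, one obtains a ranking $\tau$ such that $h(\tau)\le(1+\epsilon)h(\sigma_{\rm OPT})$ with probability at least $1-\delta$. With the PTAS, the running time is polynomial for each fixed $\epsilon$.*

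*Proof.* Let $\eta=\epsilon/5$ and $k=\lceil2\eta^{-2}\ln(m^2/\delta)\rceil$. For each pair, query $k$ independent uniformly random voters. Let $q_{ab}=1-q_{ba}$ be their average answer, and round it down to
$$u_{ab}=\max\{q_{ab}-\eta/2,\;0\}.$$
Since $1-\eta\le u_{ab}+u_{ba}\le1$, either solver returns a ranking $\tau$ with $F_u(\tau)\le(1+\eta)F_u(\sigma_{\rm OPT})$, and the PTAS does so in polynomial time.

By Hoeffding's inequality and a union bound, $|q_{ab}-w_{ab}|\le\eta/2$ for all pairs, except with probability at most $m^2\exp(-k\eta^2/2)\le\delta$. When these bounds hold, Lemma 1 applies, and
$$(1-\eta)F_w(\tau)\le F_u(\tau)+C\le(1+\eta)\big(F_u(\sigma_{\rm OPT})+C\big)\le(1+\eta)^2F_w(\sigma_{\rm OPT}),\tag{3}$$
where the middle step uses $C\ge0$. Finally, $(1+\eta)^2/(1-\eta)\le1+5\eta=1+\epsilon$ because $\eta\le1/3$, and $h=nF_w$. ∎

This completes the proof of the main theorem.

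**Remark (unrounded averages).** The two original guarantees, at their original sample sizes, also hold if the solver receives $q$ itself.

For an exact solver, identity (2) with $q$ in place of $u$ still gives (1) for some real $C$, because $|e_{ba}-e_{ab}|\le\eta$. The middle step of (3) now needs no factor $1+\eta$, so the sign of $C$ is irrelevant.

For the PTAS with $m^4k$ voters per pair, all errors are at most $\eta/(2m^2)$ with probability at least $1-\delta$. Then $|F_q-F_w|\le\eta/4$, so $F_w(\tau)\le(1+\eta)F_w(\sigma_{\rm OPT})+\eta$. If $\tau\neq\sigma_{\rm OPT}$, these rankings pay for opposite edges of some pair, so $1\le F_w(\tau)+F_w(\sigma_{\rm OPT})$. Hence $(1-\eta)F_w(\tau)\le(1+2\eta)F_w(\sigma_{\rm OPT})$, which implies the conclusion of (3).

### 3.2 Special Case: Mallows Votes

In the model of Mallows (1957), a vote with central ranking $\sigma^*$ and noise parameter $\varphi$ gives each ranking $\tau$ probability proportional to $\varphi^{d_{KT}(\tau,\sigma^*)}$. Like Procaccia and Shah, we expand to first order near $\varphi=1$. Here too it helps to work with one pair at a time.

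**Theorem 3.** *Suppose the votes are Mallows distributions with central rankings $\sigma_i^*$ and a common parameter $\varphi$.*

1. *There is $\varphi^*<1$ such that, for $\varphi^*\le\varphi<1$, every optimal ranking minimizes*
$$h'(\sigma)=\sum_{a}2\,\mathrm{rank}(a,\sigma)\sum_{i}\big(m-\mathrm{rank}(a,\sigma_i^*)\big)+\sum_i d_{KT}(\sigma,\sigma_i^*).$$
2. *For some central rankings and some $\varphi$, no optimal ranking is a Kemeny ranking of the central rankings.*

At $\varphi=1$ all rankings are optimal, including the minimizers of $h'$.

*Proof.* Write $\varphi=\exp(-\beta)$ and let $\beta\downarrow0$, with $m$ and $n$ fixed. Let $s_i(a)=m-\mathrm{rank}(a,\sigma_i^*)$. Fix a voter $i$ and a pair with $g=s_i(a)-s_i(b)>0$.

Match each of the $m!/2$ rankings $\tau$ in which $a\succ_\tau b$ with the ranking $\tau'$ obtained by exchanging $a$ and $b$. The exchange increases the distance from $\sigma_i^*$ by $1+2N(\tau)$, where $N(\tau)$ counts the alternatives lying between $a$ and $b$ in both $\tau$ and $\sigma_i^*$. Indeed, the pair $\{a,b\}$ contributes $1$, each such alternative contributes $2$, and every other alternative has net contribution $0$.

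Each of the $g-1$ alternatives between $a$ and $b$ in $\sigma_i^*$ lies between them in a third of these rankings $\tau$. So $1+2N(\tau)$ has average $(2g+1)/3$. The normalizing constant of $D_i$ is $m!+O(\beta)$, and therefore
$$\Pr_{D_i}[a\succ b]-\Pr_{D_i}[b\succ a]=\sum_{\tau:\,a\succ_\tau b}\frac{\beta\,(1+2N(\tau))}{m!}+O(\beta^2)=\frac{\beta(2g+1)}6+O(\beta^2).$$
The two probabilities sum to $1$. Thus, whichever way $\sigma_i^*$ orders $a$ and $b$,
$$\Pr_{D_i}[b\succ a]=\frac12-\frac\beta{12}+\frac\beta6\Big(s_i(b)-s_i(a)+\mathbb I[b\succ_{\sigma_i^*}a]\Big)+O(\beta^2).$$
Sum this over all voters and all pairs with $a\succ_\sigma b$. Inside the parentheses, $s_i(a)$ receives total coefficient $2\,\mathrm{rank}(a,\sigma)-m-1$. Hence
$$h(\sigma)=c(\beta)+\frac\beta6\,h'(\sigma)+O(\beta^2),$$
where $c(\beta)$ does not depend on $\sigma$. There are finitely many rankings, so part 1 follows.

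For part 2 we use the profile of Procaccia and Shah, with $m=3$. Three central rankings are $1\succ2\succ3$ and two are $3\succ1\succ2$. The first has a strict majority on every pair, so it is the unique Kemeny ranking. Its value under $h'$ is $56$, while $1\succ3\succ2$ has value $55$. By part 1, the Kemeny ranking is not optimal for $\varphi$ just below $1$. ∎

The original proof names $3\succ1\succ2$ as the minimizer in this example. That ranking has value $64$, but the slip does not affect the theorem.

## 4 The Cost of Ignoring Uncertainty

Now replace $d_{KT}$ in the definition of $h$ by any metric $d$ that is *neutral*, meaning invariant under relabeling the alternatives. A distribution is *$d$-monotonic* around $\sigma^*$ if, whenever one ranking is strictly closer to $\sigma^*$ than another, it is at least as likely. Let $\mathrm{diam}(d)$ be the largest distance between two rankings, and let $\mathrm{avg}(d)$ be the mean distance from a fixed ranking to a uniformly random one.

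The upper bound below follows the standard clustering argument in which a group of points is replaced by its median (see, e.g., Guha et al. 2003). The lower bound uses the example of Procaccia and Shah.

**Theorem 4.** *Let $d$ be neutral, let each $D_i$ be $d$-monotonic around $\sigma_i^*$, and let $\sigma_{\rm KEM}$ minimize $\sum_id(\sigma,\sigma_i^*)$.*

1. *We have $h(\sigma_{\rm KEM})\le3\,h(\sigma_{\rm OPT})$.*
2. *The worst-case ratio is at least $1+\mathrm{diam}(d)/\mathrm{avg}(d)$, which equals $3$ for $d_{KT}$.*

*Proof.* Let $h_i(\sigma)=\mathbb E_{\sigma_i\sim D_i}d(\sigma,\sigma_i)$. By neutrality, all balls of radius $r$ have the same size. By monotonicity, the ball around $\sigma_i^*$ has the largest probability among sets of that size. Thus $\Pr[d(\sigma_i^*,\sigma_i)>r]\le\Pr[d(\sigma,\sigma_i)>r]$ for every $\sigma$, and integrating over $r$ gives $h_i(\sigma_i^*)\le h_i(\sigma)$. Therefore
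$$
\begin{aligned}
h(\sigma_{\rm KEM})&\le\sum_i\big[d(\sigma_{\rm KEM},\sigma_i^*)+h_i(\sigma_i^*)\big]
\le\sum_i\big[d(\sigma_{\rm OPT},\sigma_i^*)+h_i(\sigma_i^*)\big]\\
&\le\sum_i\big[h_i(\sigma_{\rm OPT})+2h_i(\sigma_i^*)\big]\le3\,h(\sigma_{\rm OPT}).
\end{aligned}
$$
The first and third steps use the triangle inequality, and the second uses the definition of $\sigma_{\rm KEM}$.

For part 2, take $\sigma$ and $\sigma'$ at distance $\mathrm{diam}(d)$. Let $\ell$ voters be certain of $\sigma$, and let $\ell+1$ voters have the uniform distribution, which is $d$-monotonic around $\sigma'$. The total distance from a ranking $\rho$ to the central rankings is at least $\ell\cdot\mathrm{diam}(d)+d(\rho,\sigma')$, with equality at $\rho=\sigma'$. So $\sigma_{\rm KEM}=\sigma'$, and the ratio is at least
$$\frac{h(\sigma')}{h(\sigma)}=1+\frac{\ell}{\ell+1}\cdot\frac{\mathrm{diam}(d)}{\mathrm{avg}(d)}.$$
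Now let $\ell\to\infty$. For $d_{KT}$, the diameter is $\binom m2$ and the average is $\binom m2/2$. ∎

## 5 Discussion

The direction of rounding explains why one argument covers both solvers. Suppose that all voters are certain of the same ranking, so the optimum is $0$, but that each weight $0$ is estimated as $\eta$ and each weight $1$ as $1-\eta$. The estimated optimum is then $\eta\binom m2$. For large $m$, this gives a PTAS enough slack to return a wrong ranking, whose approximation ratio is infinite. A two-sided bound on the individual errors must therefore shrink with $m$ to be sufficient by itself. Underestimates never inflate the optimum, so constant accuracy is enough.

Lemma 1 also makes no use of transitivity. It applies to any minimization problem in which a solution pays one of two complementary costs for each of a fixed set of binary decisions. Consensus clustering is one example, and uncertain opinions about which items belong together can be elicited in the same way.
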